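\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{No Algorithm Finds Best Pure Strategies\\ for the Three-Box Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Hider occupies one of $n$ boxes, and a Searcher inspects them one at a time. An inspection of box $i$ lasts $t_i$ time units and detects a Hider in that box with probability $q_i$. A best pure strategy is a deterministic search sequence that minimizes the worst-case expected time to detection. Bui, Lidbetter and Lin asked whether such a sequence can be determined in general. We prove that no algorithm can determine one, even for three boxes with rational parameters. In the games we construct, optimal mixed strategies can be computed exactly, and best pure strategies can be approximated in value to any accuracy. Yet it is undecidable in which order two of the boxes should receive their second search. With two boxes, it is undecidable whether the best pure strategy ever returns to a box within a given number of searches, even when that strategy is unique. Both constructions use unequal search times and detection probabilities close to $1$. We also prove the conjecture of Bui, Lidbetter and Lin on two identical boxes with detection probability $(m-1)/m$, for every integer $m\ge3$.
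\end{abstract}

\section{Introduction}

A planner who must commit to a single search plan cannot use a mixed strategy. She wants the deterministic plan with the best guarantee, wherever the target may be. One might expect this plan to be no harder to find than an optimal randomized one. We show that in one of the oldest search games the randomized problem can be solved by an algorithm on a class of instances where the deterministic problem cannot.

The game is due to \citet{Bram}. A Hider selects one of finitely many boxes, each search of his box may overlook him, and the payoff is the expected time until he is found. \citet{CLG} allowed the boxes to have different search times and proved that both players have optimal mixed strategies. \citet{CL} gave a numerical method for finding them. See \citet{Lidbetter} for a survey.

The study of pure strategies goes back to \citet{Ruckle}, who showed for equal search times that some sequence has the same expected search time for every box. The work closest to ours is that of \citet{BLL}. They found classes of games in which a pure strategy attains the value, and classes in which none does. For the second kind they asked for the {\em best} pure strategy. They conjectured a periodic answer for a family of games with two identical boxes, and closed by asking whether a best sequence can be determined in general.

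We prove their conjecture and give a negative answer to their question. From any computer program we construct a game with three boxes and rational parameters, in which boxes 2 and 3 are identical. If the program outputs $0$, every best pure strategy visits these two boxes in the same order the second time as the first. If it outputs $1$, every best pure strategy reverses the order. Hence no algorithm produces a best pure strategy for every such game. The games satisfy the standing assumption of \citet{BLL} that the overlook probabilities have a common power. Under this assumption the Searcher can play optimally by mixing finitely many eventually periodic sequences. The difficulty therefore comes from giving up randomization.

Uncomputable strategies are known in other games \citep{Rabin,NZ}. Undecidability is also known for planning under partial observation \citep{MHC}, and for automata with several discount factors \citep{BH}. In those settings a machine can be built into the rules of the game, an opponent's strategy or a transition graph. The search game has no such component, and our instances are specified by three numbers. We store the program in the digits of one search time, and the past of the search sequence serves as its memory.

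Section~\ref{sec:prelim} defines the game and records what can be computed. Section~\ref{sec:identical} proves the conjecture. Section~\ref{sec:main} builds up to the main result, Theorem~\ref{thm:main}, through five lemmas. Section~\ref{sec:two} adapts the construction to two boxes, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

In this section we fix notation and state the earlier results that we need.

\subsection{Definition of the Search Game}

Box $i\in[n]\equiv\{1,\ldots,n\}$ has search time $t_i>0$, detection probability $q_i\in(0,1]$ and overlook probability $r_i=1-q_i$. Searches are independent. The game is {\em rational} if all $t_i$ and $q_i$ are rational. A pure Searcher strategy is a sequence $\xi\in[n]^\infty$, and $(s)$ denotes the infinite repetition of a finite sequence $s$.

Let $n_i(\nu)$ count the searches of box $i$ among the first $\nu$ terms of $\xi$. If the Hider is in box $i$, search number $\nu$ takes place with probability $r_i^{n_i(\nu-1)}$, where $0^0=1$. The expected search time is therefore
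\begin{equation}\label{eq:u1}
u(i,\xi)=\sum_{\nu\ge1}t_{\xi_\nu}\,r_i^{n_i(\nu-1)}.
\end{equation}
If $r_i>0$, this is infinite unless box $i$ is searched infinitely often. When it is, let $T_i^m$ be the time at which its $m$th search ends. Then also
\begin{equation}\label{eq:u2}
u(i,\xi)=(1-r_i)\sum_{m\ge1}r_i^{m-1}T_i^m.
\end{equation}

\begin{definition}
The {\em guarantee} of $\xi$ is $v(\xi)=\max_iu(i,\xi)$. Let $W=\inf_\xi v(\xi)$. A sequence $\xi$ is a {\em best pure strategy} if $v(\xi)=W$.
\end{definition}

In mixed strategies the game has a value $V\le W$. When all $r_i>0$, the Hider has an optimal strategy $\mathbf p$, and it has full support \citep{CLG}. Against any $\mathbf p$, a best response is always to search a box with the largest index $p_iq_ir_i^{n_i}/t_i$, where $n_i$ counts its previous searches \citep[Blackwell, reported in][]{Matula}.

\subsection{What Can Be Computed}

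The next two propositions are routine. We include them to show exactly where the difficulty lies.

\begin{proposition}\label{prop:approx}
Every game has a best pure strategy. There is an algorithm that, given a rational game and a rational $\varepsilon>0$, returns an eventually periodic $\xi$ with $v(\xi)\le W+\varepsilon$.
\end{proposition}
\begin{proof}
Let $u_N(i,\xi)$ be the sum of the first $N$ terms of~\eqref{eq:u1}. The numbers $w_N=\min_\xi\max_iu_N(i,\xi)$ increase to a limit $w_\infty\le W$. The sets $\{\xi:\max_iu_N(i,\xi)\le w_\infty\}$ are non-empty, nested and compact in the product topology. A point of their intersection has guarantee at most $w_\infty$. So it is best, and $w_\infty=W$.

Follow the first $N$ terms of $\xi$ by $(1,2,\ldots,n)$. The resulting guarantee is at most
\[
\max_i\Big(u_N(i,\xi)+r_i^{n_i(N)}(t_1+\cdots+t_n)/q_i\Big).
\]
Let $w_N'\ge W$ be the minimum of this expression over $\xi$. For a best $\xi$, convergence of~\eqref{eq:u1} gives $r_i^{n_i(N)}\to0$, so $w_N'\to W$. Both minima involve only finitely many prefixes, and we increase $N$ until $w_N'-w_N\le\varepsilon$.
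\end{proof}

\begin{proposition}\label{prop:mixed}
Consider rational games with $r_1^{k_1}=\cdots=r_n^{k_n}>0$ for some positive integers $k_i$. There is an algorithm that returns an optimal Searcher strategy for any such game, as a finite rational mixture of eventually periodic sequences.
\end{proposition}
\begin{proof}
For $\mathbf p$ of full support, let $\xi_{\mathbf p}$ follow the index rule, breaking ties by the smallest label. All the $r_i$ are integer powers of one number, so the ratio of two indices stays in a geometric progression. Once every box has been searched, these ratios are bounded away from $0$ and $\infty$. The vector of ratios therefore recurs. So $\xi_{\mathbf p}$ is eventually periodic, and we can compute it when $\mathbf p$ is rational.

Similarly, $\xi_{\mathbf p}$ depends only on where each $p_i/p_j$ lies relative to a fixed geometric progression. Hence finitely many sequences $\xi_{\mathbf p}$ occur in some neighborhood of an optimal Hider strategy. Restrict the Searcher to these. In the resulting rational matrix game, the Hider's guaranteed payoff is concave in $\mathbf p$ and agrees with the original one on that neighborhood. The matrix game thus has value $V$, a rational optimal mixture $\theta$, and a rational optimal $\mathbf p$ in the neighborhood. They satisfy $\max_iu(i,\theta)=\sum_ip_iu(i,\xi_{\mathbf p})$. This equation certifies optimality, so we can enumerate rational pairs $(\mathbf p,\theta)$ until it holds.
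\end{proof}

\subsection{Counter Machines}

A {\em two-counter machine} has two counters, both initially zero, and finitely many states. These include a start state and two halting states $H_0,H_1$. Each non-halting state has an instruction of one of two kinds:
\begin{itemize}
\item add $1$ to a specified counter and go to state $p'$;
\item if a specified counter is positive, subtract $1$ from it and go to $p'$, and otherwise go to $p''$.
\end{itemize}
These machines simulate Turing machines \citep[Chapter 14]{Minsky}. Together with the existence of recursively inseparable, recursively enumerable sets \citep[Chapter 7]{Rogers}, this gives the following classical result.

\begin{theorem}\label{thm:minsky}
It is undecidable whether a two-counter machine halts. Moreover, no algorithm terminates on every two-counter machine and returns $i$ whenever the machine halts in $H_i$, for $i=0,1$.
\end{theorem}

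\section{The Case of Two Identical Boxes}\label{sec:identical}

We begin with the conjecture in Section 5.2 of \citet{BLL}. Its proof shows in a simple form an idea that we use again later: a sufficiently tight guarantee forces the searches one after another.

\begin{theorem}\label{thm:conj}
Let $n=2$, $t_1=t_2=1$ and $q_1=q_2=(m-1)/m$ for an integer $m\ge3$. Up to exchanging the boxes, the unique best pure strategy is
\[
\xi^*=1,2,(\underbrace{2,\ldots,2}_{m-1},\underbrace{1,\ldots,1}_{m-1}),
\qquad\text{and}\qquad
W=2+\frac1{m-1}+\frac{m-1}{m^m-m}.
\]
\end{theorem}
\begin{proof}
For a sequence with finite guarantee, the searches of box $i$ contribute $m/(m-1)$ to~\eqref{eq:u1}. Call the rest of the sum the {\em delay} of box $i$. The sequence $1,\xi$ has delays at most $(x_1,x_2)$ if and only if $\xi$ has delays at most $(mx_1,x_2-1)$. Likewise, a search of box 2 changes the allowances $(x_1,x_2)$ to $(x_1-1,mx_2)$. Delays are non-negative, so a box whose allowance is below $1$ must be searched next.

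Let $\eta=(m-1)/(m^{m-1}-1)<1$. Then $m^{m-1}\eta=m-1+\eta$, and so $m^{m-2}\eta<1$. Consider a sequence with both delays at most $1+\eta/m$, and assume by symmetry that it starts with box 1. The allowances become $(m+\eta,\eta/m)$. This forces box 2 and leaves $(m-1+\eta,\eta)$. Box 2 is now forced $m-1$ more times, leaving $(\eta,m-1+\eta)$. Then box 1 is forced $m-1$ times, and the allowances return to $(m-1+\eta,\eta)$. The sequence must therefore be $\xi^*$.

After $\nu$ terms of $\xi^*$, the initial allowance of box $i$ equals the delay accrued so far plus $m^{-n_i(\nu)}$ times the current allowance. The allowances are bounded, so both delays of $\xi^*$ equal $1+\eta/m$. Hence $\xi^*$ is best, and $W=m/(m-1)+1+\eta/m$.
\end{proof}

\section{Uncomputability of Best Pure Strategies}\label{sec:main}

From now on box 1 has search time $1$ and overlook probability $1/b$, for a large integer $b$. Every other box has a very small search time $t$ and overlook probability $b^{-k}$. The {\em position} of a search is the number of searches of box 1 that precede it. Suppose $v(\xi)$ is finite, and let $P_1\le P_2\le\cdots$ be the positions of the searches of the other boxes. By~\eqref{eq:u1},
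\begin{equation}\label{eq:box1}
u(1,\xi)=\frac b{b-1}+t\sum_{\nu\ge1}b^{-P_\nu}.
\end{equation}

The idea of the construction is as follows. By~\eqref{eq:box1}, each search of another box writes a shifted copy of the digits of $t$ into $u(1,\xi)$. By~\eqref{eq:u2}, the base-$b^k$ digits of $u(2,\xi)$ are essentially the waiting times between searches of box 2. If the two payoffs are equal, the sequence must read its future waiting times from a record of its own past. What it reads depends on each earlier position modulo $k$, so the digits of $t$ act as a table of rules.

\subsection{Queue Machines}

We first put counter machines into a form that suits this mechanism. Our model is a variant of the tag systems of \citet{CM}, and storing counters as exponents of primes is Minsky's device. Other sequences that generate themselves by reading their own past appear in \citet{Kolakoski} and, with universal computing power, in \citet{EH}.

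A {\em letter} is a pair $\ell=(a,\rho)\in\Z_A\times\Z_{15}$, with {\em symbol} $a$ and {\em tag} $\rho$. It is {\em blank} if $a=0$. A {\em queue machine} has a start symbol $a_*\ne0$. It assigns to each letter an increment $\iota(\ell)\in\Z_{15}$ and two children $c_1(\ell),c_2(\ell)\in\Z_A$, all of which are zero for blank letters.

The machine has a register $R\in\Z_{15}$, initially $0$, and a queue, initially holding only $(a_*,0)$. In one step it removes the first letter $\ell$ and adds $\iota(\ell)$ to $R$. It then appends $(c_1(\ell),R)$ and $(c_2(\ell),R)$, omitting blanks.

\begin{lemma}\label{lem:queue}
Given a two-counter machine $M$, we can compute a prime $A>11$ with the following property. For any distinct non-zero $f_0,f_1\in\Z_A$, we can compute a queue machine in which $(f_i,0)$ enters the queue if and only if $M$ halts in $H_i$.
\end{lemma}
\begin{proof}
Take $A$ large enough to give distinct non-zero symbols, other than $f_0$ and $f_1$, to the states of $M$ and to the auxiliary objects below. Unspecified children and increments are zero. We represent state $p$ with counters $x,y$ by $R=0$ and a queue of $K=3^x5^y$ letters with symbol $p$ and arbitrary tags. Let $a_*$ be the start state. A {\em pass} processes all the letters currently in the queue. Let $\pi\in\{3,5\}$ be the prime of the counter used by the instruction at $p$.

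For an addition, take a binary tree with $\pi$ leaves, all at depth three, allowing nodes with one child. Label the root $p$, the leaves $p'$ and the other nodes with new symbols. Let the tree define the children. After three passes there are $\pi K$ letters with symbol $p'$, and $R=0$.

For a conditional subtraction, use new symbols $\bar p$ and $p_j$, $j\in\Z_{15}$, with the following rules.
\begin{enumerate}
\item A letter with symbol $p$ has increment $1$ and child $\bar p$. After this pass the tags are $1,2,\ldots,K$ and $R=K$, all modulo $15$.
\item The letter $(\bar p,j)$ has child $p_j$. After this pass every tag is $K$ modulo $15$.
\item The letter $(p_j,\rho)$ has increment $-1$. Its child is $p''$ if $\pi\nmid\rho$, and $p'$ if $\pi$ divides both $\rho$ and $j$. Otherwise it has no child.
\end{enumerate}
After the third pass $R=0$. The queue holds $K/\pi$ letters with symbol $p'$ if $\pi\mid K$, and $K$ letters with symbol $p''$ otherwise. This is the required transition. Finally, give every letter with symbol $H_i$ the child $f_i$. This child is appended with tag $0$.
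\end{proof}

\subsection{Encoding the Rules in a Search Time}

Fix $M$ and $A$, and let $k=330A$. Then $2k$ is the product of the pairwise coprime numbers $A$, $15$ and $44$. We write $x\equiv(x_1,x_2,x_3)$ when the integer $x$ has these residues modulo $A$, $15$ and $44$. Fix an integer $b\ge1000k$ with $b\equiv(1,0,11)$, and put
\[
z=b^{-k},\qquad U=b^{k-1},\qquad \Pi=1+b+\cdots+b^{k-1}.
\]
Since $k$ is an even multiple of $A$, we have $\Pi\equiv(0,1,12)$.

An integer {\em carries} the letter $(a,\rho)$ if it is congruent to $(1+a,2+\rho,13)$. For example, $1+\Pi$ carries $(0,0)$. The {\em phase} of an integer is its remainder modulo $k$. The {\em early phase} of $(a,\rho)$ is the phase of the integers that carry it. Its {\em late phase} is the phase of the integers congruent to $(1+a,10+\rho,41)$. Early phases are $13$ modulo $22$ and late phases are $19$ modulo $22$. All these phases are distinct from each other and from $1$, and they lie in
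\[
S=\{1,3,5,\ldots,k-3\}.
\]

The integers that carry letters with tag $0$ form one residue class modulo $660$. This class has at least six members in each of $[0,k)$ and $[k,2k)$. We can therefore choose non-zero symbols $f_0,f_1$ such that
\begin{equation}\label{eq:parity}
\lfloor x/k\rfloor\text{ is odd if $x$ carries }(f_0,0),\text{ and even if $x$ carries }(f_1,0).
\end{equation}
Fix the queue machine of Lemma~\ref{lem:queue} for these symbols. We call the early phases of $(f_0,0)$ and $(f_1,0)$ the {\em stop phases}.

The next lemma packs an arbitrary table into a single integer.

\begin{lemma}\label{lem:table}
Let $(c_s,\iota_s)\in\Z_A\times\Z_{15}$ be given for each $s\in S$. Let $S_0\subseteq S\setminus\{1\}$, and let $\delta$ be a multiple of $4A$. We can compute integers $D$ and $\alpha_s,\beta_s$, $s\in S$, such that
\begin{enumerate}
\item[(i)] $Db^{-s}=\alpha_s+\beta_sz$;
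\item[(ii)] $D\equiv\delta\pmod{2k}$, $\ \alpha_s\equiv(c_s,\iota_s,0)$ and $\beta_s\equiv(-c_s,0,0)$;
\item[(iii)] $0\le\beta_1\le2kU$, and each of the following has absolute value at most $U/200$:
\[
\Pi-U,\qquad D-U/5,\qquad \alpha_s,\qquad \beta_s\ \ (s\notin S_0\cup\{1\}),\qquad \beta_s+U/2\ \ (s\in S_0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We choose signed digits $d_{k-2},\ldots,d_0$, in this order, and set
\[
D=\sum_{j=0}^{k-2}d_jb^j,\qquad \alpha_s=\sum_{j=s}^{k-2}d_jb^{j-s},\qquad \beta_s=\sum_{j<s}d_jb^{k+j-s}.
\]
Then (i) holds. Let $d_{k-2}=\lfloor b/5\rfloor$, and let $d_j=0$ for all other even $j\ge2$. For odd $j$, choose $d_j$ so that $\alpha_j$ has the residue required in (ii). Take it from $[-b/2,-b/2+2k)$ if $j+2\in S_0$, and from $[0,2k)$ otherwise. Choose $d_0\in[0,2k)$ so that $D\equiv\delta$.

We have $\beta_s=b^{k-s}D-b^k\alpha_s$. This is $-c_s$ modulo $A$. It is divisible by $165$ because $b$ is, and by $4$ because $D$ and $\alpha_s$ are. This proves (ii).

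All digits have absolute value at most $b/2$. A sum of digits times distinct powers among $1,b,\ldots,b^J$ therefore has absolute value at most $b^{J+1}$. Hence $|\alpha_s|\le U/b$ and $|D-U/5|\le2U/b$. Also $|\Pi-U|\le2U/b$ and $\beta_1=d_0U$. For $s\ge3$ we have $d_{s-1}=0$, so $\beta_s$ is within $U/b$ of $d_{s-2}U/b$. Every quantity displayed in (iii) is thus at most $(2k+1)U/b<U/200$ in absolute value.
\end{proof}

We now define the game. Apply Lemma~\ref{lem:table} with $\delta\equiv(0,8,28)$, with $S_0$ the set of stop phases, and with
\[
(c_s,\iota_s)=\begin{cases}
(c_1(\ell),\iota(\ell))&\text{if $s$ is the early phase of }\ell,\\
(c_2(\ell),0)&\text{if $s$ is the late phase of }\ell,\\
(a_*/2,0)&\text{if }s=1,\\
(0,0)&\text{otherwise},
\end{cases}
\]
where $a_*/2$ is computed in $\Z_A$. Note that $2k$ divides $\Pi-2D$. Note also that if $x$ carries $\ell$, then $x+D$ has the late phase of $\ell$.

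\begin{definition}
The game $G_M$ has three boxes, with
\[
t_1=1,\quad r_1=1/b,\qquad t_2=t_3=t=Dz^2,\quad r_2=r_3=z.
\]
\end{definition}

This rational game can be computed from $M$. It satisfies $r_1^k=r_2=r_3$ and $0<t<1/4$.

\subsection{The Timetable}

We next construct a timetable in rounds. In round $m$, one of boxes 2 and 3 is due at position $E_m$ and the other at position $L_m$. Let
\[
E_1=1,\qquad E_{m+1}=E_m+g_m,\qquad L_m=E_m+D\,I(m\ge3),
\]
where $I$ is the indicator function and the {\em gaps} are
\begin{equation}\label{eq:gaps}
g_m=\Pi-2D\,I(m\ge2)+y_m.
\end{equation}
The $y_m$ are defined recursively, together with a list of {\em marks}. A mark $Q=ke+s$ with phase $s\in S$ {\em contributes} $\alpha_s$ to index $e+2$ and $\beta_s$ to index $e+3$. Let $y_m$ be the total contribution to index $m$ from the marks of rounds $1,\ldots,m-1$.

As long as $g_m\ge U/2$, both $E_m$ and $L_m$ become marks, counted twice if they are equal. Let $h$ be the first index with $g_h<U/2$, and let $h=\infty$ if there is none. In round $h$ only $E_h$ becomes a mark. Later rounds have no marks, but the recursion continues.

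\begin{lemma}\label{lem:timetable}
The recursion is well defined, and the following hold.
\begin{enumerate}
\item[(i)] Every gap satisfies $0.08U\le g_m\le(4k+1)U$. Also $h>3$, and $g_h\le0.12U$ if $h$ is finite.
\item[(ii)] $\sum_{m\ge1}y_mz^m=t\sum_Qb^{-Q}$, where $Q$ runs over the marks.
\item[(iii)] The index $h$ is finite if and only if $M$ halts. It is even if $M$ halts in $H_0$, and odd if $M$ halts in $H_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue by induction on the rounds. All contributions are divisible by $44$, so modulo $44$ we have $E_m\equiv13$ for $m\ge2$ and $L_m\equiv41$ for $m\ge3$. Every mark therefore has its phase in $S$, and phase $1$ occurs only in round 1.

Unequal marks differ by at least $\min(D,U/2-D)>2k$. They thus contribute to disjoint pairs of indices, and these pairs occur in the same order as the marks. Equal marks occur only in rounds 1 and 2, and these do not have stop phases. By Lemma~\ref{lem:table}(iii), one of three cases holds for each $m$:
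\begin{itemize}
\item $|y_m|\le0.01U$;
\item $m=3$ and $y_m=2\beta_1\in[0,4kU]$;
\item $m>3$ and $y_m=\beta_s$ comes from a mark with a stop phase, so $|y_m+U/2|\le0.005U$.
\end{itemize}
We have $g_1=\Pi$ and $|\Pi-2D-0.6U|\le0.015U$. Hence $U/2<g_m\le(4k+1)U$ in the first two cases, and $0.08U\le g_m\le0.12U$ in the third. This completes the induction and proves (i).

All gaps exceed $k$, so $E_m\ge k(m-1)$, and the marks of round $m$ contribute only to indices above $m$. Thus $y_m$ is the total contribution of {\em all} marks to index $m$. For $Q=ke+s$, Lemma~\ref{lem:table}(i) gives $tb^{-Q}=\alpha_sz^{e+2}+\beta_sz^{e+3}$. Summing proves (ii).

For (iii), call two consecutive terms $y_j\equiv(c,\iota,0)$ and $y_{j+1}\equiv(-c,0,0)$ a {\em pulse} $(c,\iota)$. For $m\ge2$ we have $E_{m+1}\equiv E_m+y_m\pmod{2k}$. So if $E_j$ carries $(0,R)$, this pulse makes $E_{j+1}$ carry $(c,R+\iota)$ and $E_{j+2}$ carry $(0,R+\iota)$. Between pulses the letter carried does not change.

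Now $E_2$ carries $(0,0)$. The two marks of round 1 together produce the pulse $(a_*,0)$, so $E_3$ carries $(a_*,0)$. Those of round 2 produce the pulse $(0,0)$. If $3\le m<h$ and $E_m$ carries $\ell$, then $E_m$ and $L_m$ produce the pulses $(c_1(\ell),\iota(\ell))$ and $(c_2(\ell),0)$. For blank $\ell$ these change nothing. Otherwise they perform one step of the queue machine on $\ell$. Pulses occur in the order of their marks. By induction, the non-blank letters carried by the $E_m$ with $3\le m\le h$ are, in order, an initial segment of the letters that enter the queue. If $h=\infty$, they are all of those letters.

A mark with a stop phase produces a gap below $U/2$. So if $h=\infty$, no letter $(f_i,0)$ enters the queue, and $M$ does not halt. If $h$ is finite, then $h=\lfloor E_m/k\rfloor+3$ for a mark $E_m$ that carries some $(f_i,0)$. Then $M$ halts in $H_i$, and~\eqref{eq:parity} gives the parity of $h$.
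\end{proof}

A {\em pattern} chooses one of boxes 2 and 3 to {\em lead} each round, in such a way that rounds $m$ and $m+2$ always have different leaders. There are four patterns. Up to exchanging the two boxes, their sequences of leaders are
\begin{equation}\label{eq:patterns}
(2,2,3,3)\qquad\text{and}\qquad(2,3,3,2).
\end{equation}
Given a pattern, define the {\em nominal time} of the $m$th search of box $j\in\{2,3\}$ by
\[
\tau_j^m=\begin{cases}E_m+(2m-1)t&\text{if $j$ leads round }m,\\ L_m+2mt&\text{otherwise}.\end{cases}
\]
These are the actual completion times for as long as the Searcher follows the timetable. If $h$ is finite then $E_{h+1}<L_h$, so she cannot follow it forever. The nominal times are nevertheless defined for all $m$, and they give the same payoff under all four patterns.

\begin{lemma}\label{lem:equal}
Let $w=b/(b-1)+t\sum_Qb^{-Q}$, where $Q$ runs over the marks. For every pattern and for $j=2,3$,
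\[
(1-z)\sum_{m\ge1}z^{m-1}\tau_j^m=w,\qquad\text{and}\qquad|\tau_j^{m+1}-\tau_j^m|\le5kU\ \text{ for all }m.
\]
\end{lemma}
\begin{proof}
Let $\chi_m$ be $0$ if $j$ leads round $m$, and $1$ otherwise. Then
\[
\tau_j^m=E_m+(2m-1)t+\chi_m\big(t+D\,I(m\ge3)\big).
\]
Since $Dz^2=t$ and $\chi_m+\chi_{m+2}=1$,
\[
\sum_{m\ge1}z^{m-1}\chi_m\big(t+D\,I(m\ge3)\big)=t\sum_{m\ge1}z^{m-1}(\chi_m+\chi_{m+2})=\frac t{1-z}.
\]
Summing by parts and using~\eqref{eq:gaps}, we obtain
\[
(1-z)\sum_{m\ge1}z^{m-1}\tau_j^m=1+\sum_{m\ge1}g_mz^m+\frac{2t}{1-z}=1+\frac{\Pi z}{1-z}+\sum_{m\ge1}y_mz^m.
\]
As $\Pi z/(1-z)=1/(b-1)$, this equals $w$ by Lemma~\ref{lem:timetable}(ii). Finally, $|\tau_j^{m+1}-\tau_j^m|\le g_m+D+3t\le5kU$.
\end{proof}

\subsection{Non-existence of an Algorithm}

Our last lemma says that nominal times behave like deadlines.

\begin{lemma}\label{lem:deadline}
Let $r_j=z$. Let $\tau^1,\tau^2,\ldots$ be real numbers whose consecutive differences have absolute value at most $5kU$, and let $w=(1-z)\sum_{l\ge1}z^{l-1}\tau^l$. Suppose that $\xi$ has $T_j^l=\tau^l$ for all $l<m$.
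\begin{enumerate}
\item[(i)] If $T_j^m\ge\tau^m+1/2$, then $u(j,\xi)\ge w+z^{m-1}/4$.
\item[(ii)] If $T_j^m\le\tau^m-1$ and $T_j^{l+1}-T_j^l\le2$ for all $l\ge m$, then $u(j,\xi)\le w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summation by parts gives
\[
(1-z)\sum_{l\ge m}z^{l-1}\tau^l=z^{m-1}\Big(\tau^m+\sum_{l\ge1}z^l(\tau^{m+l}-\tau^{m+l-1})\Big).
\]
The last sum has absolute value at most $5kU/(bU-1)<1/4$. The corresponding tail of~\eqref{eq:u2} is always at least $z^{m-1}T_j^m$, which gives (i). Under the hypothesis of (ii) it is at most $z^{m-1}(T_j^m+1/4)$, which gives (ii).
\end{proof}

We say that a sequence {\em keeps the order} if, of boxes 2 and 3, the one that receives its first search earlier also receives its second search earlier. Otherwise it {\em reverses the order}. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a two-counter machine. Every best pure strategy for $G_M$ searches boxes 2 and 3 twice each in its first $\Pi+5$ terms. Moreover,
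\begin{enumerate}
\item[(i)] if $M$ halts in $H_0$, every best pure strategy keeps the order;
\item[(ii)] if $M$ halts in $H_1$, every best pure strategy reverses the order;
\item[(iii)] if $M$ does not halt, there are exactly four best pure strategies, two of each kind.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mu=tb^{-E_{h+1}-1}$ if $h$ is finite, and $\mu=0$ otherwise. Let $\xi$ be any sequence with
\begin{equation}\label{eq:good}
v(\xi)\le w+\mu.
\end{equation}
Let $P_1\le P_2\le\cdots$ be the positions of its searches of boxes 2 and 3, and let $Q_1\le Q_2\le\cdots$ be the marks.

\medskip\noindent{\em Step 1: no search is early.} We claim that
\begin{equation}\label{eq:early}
\text{if $P_\nu=Q_\nu$ for all $\nu<\lambda$ and $Q_\lambda$ exists, then $P_\lambda\ge Q_\lambda$.}
\end{equation}
At most two marks share a position, and $\mu\le tb^{-Q_\lambda}$. So if $P_\lambda<Q_\lambda$, then
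\[
t\sum_{\nu\ge\lambda}b^{-Q_\nu}+\mu<4tb^{-Q_\lambda}<tb^{-P_\lambda}.
\]
By~\eqref{eq:box1} this gives $u(1,\xi)>w+\mu$, a contradiction. When $h$ is finite there are $2h-1$ marks, and $tb^{-E_{h+1}}>\mu$ shows in the same way that
\begin{equation}\label{eq:last}
\text{if $P_\nu=Q_\nu$ for all $\nu\le2h-1$, then $P_{2h}>E_{h+1}$.}
\end{equation}

\medskip\noindent{\em Step 2: no search is late.} If $h$ is finite, then $E_{h+1}\ge kh$ and so $\mu<z^h/4$. Thus $\mu<z^{m-1}/4$ for every integer $m\le h+1$, whether or not $h$ is finite. For such $m$, any pattern and $j\in\{2,3\}$, Lemmas~\ref{lem:equal} and~\ref{lem:deadline}(i) show that
\begin{equation}\label{eq:late}
\text{if $T_j^l=\tau_j^l$ for all $l<m$, then $T_j^m<\tau_j^m+1/2$.}
\end{equation}

\medskip\noindent{\em Step 3: $\xi$ follows one pattern through all the marks.} First let $m\in\{1,2\}$, and suppose $\xi$ has followed the timetable before round $m$. For either $j$, some pattern agrees with $\xi$ so far and has $j$ leading round $m$. If the $m$th search of $j$ had position above $E_m$, it would end at time at least $E_m+1+(2m-1)t$, contrary to~\eqref{eq:late}. So both boxes receive their $m$th search at positions at most $E_m$. Three applications of~\eqref{eq:early} give $P_{2m-1}=P_{2m}=E_m<P_{2m+1}$. Hence round $m$ consists of one search of each box, at position $E_m$.

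The first two rounds are therefore complete after $E_2+4=\Pi+5$ searches, and their leaders determine a pattern. Suppose that $\xi$ follows this pattern for all marks before $Q_\lambda$, where $\lambda\ge5$. Let $j$ be the box due at $Q_\lambda$. Its nominal time is $Q_\lambda+\lambda t$, so by~\eqref{eq:late} its next search has position at most $Q_\lambda$. By~\eqref{eq:early}, $P_\lambda=Q_\lambda$. By~\eqref{eq:early} or~\eqref{eq:last}, $P_{\lambda+1}>Q_\lambda$. The search at $Q_\lambda$ is thus a search of $j$, which completes the induction.

If $M$ does not halt, then $h=\infty$ and $L_m<E_{m+1}$ for all $m$. Each pattern then defines a search sequence, and all three of its payoffs equal $w$, by~\eqref{eq:box1} and Lemma~\ref{lem:equal}. We have just shown that no other sequence has guarantee at most $w$. This proves the theorem when $M$ does not halt. From now on $h$ is finite.

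\medskip\noindent{\em Step 4: the pattern of $\xi$ has different leaders in rounds $h$ and $h+1$.} Suppose that box $j$ leads both rounds. By Step 3, its first $h$ searches end at their nominal times. By~\eqref{eq:last}, its next search has position at least $E_{h+1}+1$. Hence
\[
T_j^{h+1}\ge E_{h+1}+1+2ht=\tau_j^{h+1}+1-t,
\]
which contradicts~\eqref{eq:late}.

\medskip\noindent{\em Step 5: some sequence satisfies~\eqref{eq:good}.} Take a pattern with different leaders in rounds $h$ and $h+1$. Follow it through the last mark $E_h$. Then search box 1 until it has been searched $E_{h+1}+2$ times in total, and continue with $(2,3,1)$. By~\eqref{eq:box1}, the expected search time of box 1 is
\[
w+2t\sum_{P\ge E_{h+1}+2}b^{-P}=w+\frac{2\mu}{b-1}\le w+\mu.
\]
After the last mark, each of boxes 2 and 3 completes its next search by time $E_{h+1}+2+(2h+1)t$, and is then searched at intervals of $1+2t\le2$. The nominal times of these two searches are $L_h+2ht$ and $L_{h+1}+(2h+2)t$, because the leader of round $h$ does not lead round $h+1$. Both $L_h-E_{h+1}=D-g_h$ and $L_{h+1}-E_{h+1}=D$ exceed $0.07U>4$. By Lemma~\ref{lem:deadline}(ii), both boxes have expected search time at most $w$.

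\medskip
By Step 5, every best pure strategy satisfies~\eqref{eq:good}, so Steps 3 and 4 apply to it. By~\eqref{eq:patterns}, a pattern whose leader changes after round $h$ keeps the order if $h$ is even, and reverses it if $h$ is odd. Parts (i) and (ii) now follow from Lemma~\ref{lem:timetable}(iii).
\end{proof}

\begin{corollary}\label{cor:main}
Consider rational three-box games with $t_2=t_3$ and $r_2=r_3=r_1^k>0$ for some positive integer $k$. None of the following tasks can be performed by an algorithm for all such games.
\begin{enumerate}
\item[(i)] Given the game and $N$, return the first $N$ terms of some best pure strategy.
\item[(ii)] Given the game and a finite sequence, decide whether some best pure strategy begins with that sequence.
\item[(iii)] Given the game and $N$, return a rational $\varepsilon>0$ such that every $\xi$ with $v(\xi)\le W+\varepsilon$ shares its first $N$ terms with some best pure strategy.
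\end{enumerate}
\end{corollary}
\begin{proof}
Run an algorithm for (i) on $G_M$ with $N=\Pi+5$. Return $0$ if its output keeps the order, and $1$ otherwise. By Theorem~\ref{thm:main}, this contradicts Theorem~\ref{thm:minsky}. An algorithm for (ii) gives one for (i), by testing all sequences of length $N$. So does an algorithm for (iii), by Proposition~\ref{prop:approx}.
\end{proof}

Proposition~\ref{prop:mixed} applies to every game in Corollary~\ref{cor:main}. On this class, then, one algorithm finds exactly optimal mixed strategies, while no algorithm finds best pure strategies.

\section{The Case of Two Different Boxes}\label{sec:two}

The third box in $G_M$ supplies a choice whose consequences stay hidden until $M$ halts. It is not needed for the simulation itself. In contrast to the periodic solutions of Theorem~\ref{thm:conj}, a best pure strategy for two boxes can carry out an arbitrary computation.

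\begin{theorem}\label{thm:two}
From a two-counter machine $M$ we can compute a rational two-box game with $r_2=r_1^k$ and an integer $N$ such that
\begin{enumerate}
\item[(i)] the game has a unique best pure strategy;
\item[(ii)] in that strategy, some two successive searches of box 2 are separated by fewer than $N$ searches of box 1 if and only if $M$ halts.
\end{enumerate}
Hence it is undecidable whether a best pure strategy for two boxes has such a short return, even when that strategy is unique.
\end{theorem}
\begin{proof}
Keep $k$, $b$ and the queue machine of Section~\ref{sec:main}, and apply Lemma~\ref{lem:table} twice, with unspecified table entries equal to $(0,0)$.
\begin{itemize}
\item For $D',\alpha_s',\beta_s'$, take $\delta=\Pi$ and let $S_0$ be the set of stop phases. The table has $(c_1(\ell),\iota(\ell))$ at the early phase of $\ell$, and $(a_*,0)$ at $s=1$.
\item For $D'',\alpha_s'',\beta_s''$, take $\delta=0$ and $S_0=\emptyset$. The table has $(c_2(\ell),0)$ at the early phase of $\ell$.
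\end{itemize}
Let box 1 be as before, and let $r_2=z$ and $t_2=t=D'z^2+D''z^4$. Put $E_1=1$ and $E_{m+1}=E_m+g_m$, where now
\[
g_m=\Pi-D'I(m\ge2)-D''I(m\ge4)+y_m.
\]
Every $E_m$ is a mark. A mark $ke+s$ contributes $\alpha_s',\beta_s',\alpha_s'',\beta_s''$ to the indices $e+2,\ldots,e+5$, respectively, and $y_m$ is the total contribution of earlier marks to index $m$.

We repeat the induction of Lemma~\ref{lem:timetable}. Both $\Pi-D'$ and $D''$ are divisible by $2k$, and all contributions are divisible by $44$. So $E_m\equiv13\pmod{44}$ for $m\ge2$, and all phases lie in $S$. The marks are more than $4k$ apart, so each index receives at most one contribution. Lemma~\ref{lem:table}(iii) then gives $0.08U\le g_m\le(2k+1)U$, which continues the induction. It also shows that $g_m<U/2$ exactly when index $m$ receives $\beta_s'$ for a stop phase $s$.

The mark $E_1$ produces the pulses $(a_*,0)$ and $(0,0)$. A later mark carrying $\ell$ produces $(c_1(\ell),\iota(\ell))$ and $(c_2(\ell),0)$. As before, the non-blank letters carried by the marks are exactly those that enter the queue. Thus some gap is below $N=\lceil U/2\rceil$ if and only if $M$ halts.

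Let $\xi^*$ search box 2 at positions $E_1,E_2,\ldots$, so that $T_2^m=E_m+mt$. As in Lemma~\ref{lem:timetable}(ii), $\sum_my_mz^m=t\sum_mb^{-E_m}$. Therefore
\[
u(2,\xi^*)=1+\sum_{m\ge1}g_mz^m+\frac t{1-z}=\frac b{b-1}+\sum_{m\ge1}y_mz^m=u(1,\xi^*).
\]
Let $\xi\ne\xi^*$ have finite guarantee, and let $m$ be the first index with $P_m\ne E_m$. If $P_m<E_m$, then $b^{-P_m}>\sum_{l\ge m}b^{-E_l}$, so $u(1,\xi)>u(1,\xi^*)$. If $P_m>E_m$, then Lemma~\ref{lem:deadline}(i), with $\tau^l=E_l+lt$, gives $u(2,\xi)>u(2,\xi^*)$. Hence $\xi^*$ is the unique best pure strategy. The last statement follows from Theorem~\ref{thm:minsky}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Special families of the search game have simple best pure strategies, as Theorem~\ref{thm:conj} confirms. With three boxes, however, no formula or index rule that can be evaluated by an algorithm gives a best pure strategy in general. A planner can come within any prescribed tolerance of the best guarantee. She cannot compute a tolerance small enough to ensure that a given number of her opening searches are exactly right.

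Our negative results have limits. They use unequal search times and unequal detection probabilities close to $1$. They do not cover Bram's original game with unit search times, or the case of equal detection probabilities. Corollary~\ref{cor:main} rules out a single algorithm for all three-box games. We do not know whether it holds for two boxes, or whether some individual rational game has no computable best pure strategy.

We have also not settled whether one can decide if a pure strategy is {\em optimal}, that is, if $W=V$. For two boxes with a common detection probability $q$, the calculation in Section 5.1 of \citet{BLL} reduces this to asking whether
\[
q\sum_{j\ge1}\gamma_j(1-q)^{j-1}=\frac{t_1}{t_1+t_2}
\]
for some sequence $\gamma_j\in\{0,1\}$. This is the target discounted-sum problem of \citet{BHO}, whose decidability is, to our knowledge, still open.

\begin{thebibliography}{99}

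\bibitem[Boker and Hefetz(2023)]{BH}
Boker, U. and Hefetz, G. (2023). On the comparison of discounted-sum automata with multiple discount factors. arXiv:2301.04086.

\bibitem[Boker et~al.(2015)]{BHO}
Boker, U., Henzinger, T.~A. and Otop, J. (2015). The target discounted-sum problem. In {\em Proceedings of LICS 2015}. Also arXiv:2511.22979.

\bibitem[Bram(1963)]{Bram}
Bram, J. (1963). A 2-player $n$-region search game. IRM-31, Operations Evaluation Group, Center for Naval Analyses.

\bibitem[Bui et~al.(2023)]{BLL}
Bui, T., Lidbetter, T. and Lin, K.~Y. (2023). Optimal pure strategies for a discrete search game. arXiv:2306.10908.

\bibitem[Clarkson and Lin(2024)]{CL}
Clarkson, J. and Lin, K.~Y. (2024). Computing optimal strategies for a search game in discrete locations. {\em INFORMS Journal on Computing}. Also arXiv:2305.10342.

\bibitem[Clarkson et~al.(2023)]{CLG}
Clarkson, J., Lin, K.~Y. and Glazebrook, K.~D. (2023). A classical search game in discrete locations. {\em Mathematics of Operations Research}, 48(2):687--707.

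\bibitem[Cocke and Minsky(1964)]{CM}
Cocke, J. and Minsky, M. (1964). Universality of tag systems with $P=2$. {\em Journal of the ACM}, 11(1):15--20.

\bibitem[Endrullis and Hendriks(2014)]{EH}
Endrullis, J. and Hendriks, D. (2014). On periodically iterated morphisms. In {\em Proceedings of CSL-LICS 2014}.

\bibitem[Kolakoski(1965)]{Kolakoski}
Kolakoski, W. (1965). Problem 5304. {\em American Mathematical Monthly}, 72:674.

\bibitem[Lidbetter(2025)]{Lidbetter}
Lidbetter, T. (2025). A review of minimum cost box searching games. arXiv:2502.10551.

\bibitem[Madani et~al.(2003)]{MHC}
Madani, O., Hanks, S. and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. {\em Artificial Intelligence}, 147:5--34.

\bibitem[Matula(1964)]{Matula}
Matula, D. (1964). A periodic optimal search. {\em American Mathematical Monthly}, 71(1):15--21.

\bibitem[Minsky(1967)]{Minsky}
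Minsky, M. (1967). {\em Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Nachbar and Zame(1996)]{NZ}
Nachbar, J.~H. and Zame, W.~R. (1996). Non-computable strategies and discounted repeated games. {\em Economic Theory}, 8:103--122.

\bibitem[Rabin(1957)]{Rabin}
Rabin, M.~O. (1957). Effective computability of winning strategies. In {\em Contributions to the Theory of Games III}, pages 147--157. Princeton University Press.

\bibitem[Rogers(1967)]{Rogers}
Rogers, H. (1967). {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem[Ruckle(1991)]{Ruckle}
Ruckle, W.~H. (1991). A discrete search game. In {\em Stochastic Games and Related Topics}, pages 29--43. Springer.

\end{thebibliography}

\end{document}
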